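# Federated LoRA with Dropout: Sharp Generalization Bounds Without Stability

Claude

*Autonomous unpublished manuscript*

**Abstract**—Dropout reduces both overfitting and communication in federated low-rank adaptation (LoRA). The existing generalization bound for this method assumes that the optimal adapter barely moves when a sample is removed. The rank constraint can violate this assumption even for linear losses, and the recent optimal bounds for uniformly stable algorithms then give no decay. This paper removes the assumption. Consider $U$ adapted matrices of rank $r$, a total of $n$ samples, convex $\eta$-Lipschitz losses, and a dropout-induced regularization strength $\mu$. Apart from the sampling error of the pretrained model, every regularized minimizer has generalization gap $O\big((\eta^2/\mu)\sqrt{(Ur^2+\log(1/\delta))/n}\big)$ with probability $1-\delta$. The bound involves neither the layer widths nor the number of devices, and has no factor $\log n$. It extends to approximate minimizers and to non-convex losses with controlled negative curvature. Matching lower bounds show that its dependence on the rank, regularization strength, curvature, sample size and confidence is optimal.

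**Index Terms**—Federated learning, low-rank adaptation, dropout, generalization error, lower bounds.

## I. Introduction

LoRA [1] fine-tunes a pretrained model by adding trainable matrices of rank at most $r$ to frozen weights. These small updates suit federated learning, but they can still overfit. Lin et al. [2] proposed dropping rows and columns of the two factors and modeled the effect as a quadratic penalty. Xie et al. [3] extended this to $K$ devices with individual dropout rates $\gamma_k$, under the name FedLoDrop. For penalty weight $\lambda$ and an $\eta$-Lipschitz loss of range $C$, their main result [3, Thm. 3] states that, with probability $1-\delta$,

$$
R-\hat R\le\sqrt{\frac{1}{2n\delta}\Big(C^2+\sum_{k=1}^K\frac{24C\eta^2}{\Lambda_{k,\min}+2\lambda(2\gamma_k-\gamma_k^2)}\Big)}. \tag{1}
$$

Here $R$ and $\hat R$ are the population and empirical risks, and $\Lambda_{k,\min}$ is the smallest Hessian eigenvalue on device $k$. The proof uses pointwise hypothesis stability [4]. It assumes that deleting a sample moves the minimizer so little that a second-order expansion can be treated as exact. We call this the *closeness assumption*. As noted in [3], the bound does not display the role of the rank.

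Stability theory has been sharpened considerably. Following [5], [6], Nguyen-Cung and Nguyen [7] proved a gap of $O(\beta\log(1/\delta)+C\sqrt{\log(1/\delta)/n})$ for uniformly $\beta$-stable algorithms, and Dewasurendra [8] showed that this is optimal. These results settle the uniformly stable case. Under a rank constraint, however, $\beta$ need not decrease with $n$ (Remark 1).

Other analyses of LoRA use uniform convergence. For a $d_1\times d_2$ layer, parameter counting gives a complexity of order $r(d_1+d_2)$ up to logarithms, for the risk [9] and for its gradient [10]. Norm-based bounds [11], [12] can avoid this count, but they rely on the loss seeing the adapter through specified linear features. For general convex Lipschitz losses, uniform convergence has an unavoidable dimension dependence [13], [14]. This already occurs for matrices with one nonzero row, which have rank one.

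We analyze the rank-constrained minimizers directly. Our contributions are as follows.

- **Generalization Without Closeness:** We bound the gap of every approximate minimizer, with no stability, uniqueness or spectral-gap hypothesis. For convex losses, each layer contributes $r^2$ in place of $r(d_1+d_2)$. For the shared adapter, the sum over devices in (1) disappears, and $\delta^{-1/2}$ becomes $\sqrt{\log(1/\delta)}$.
- **Matching Lower Bounds:** For convex losses, the bound is attained up to a universal constant at every width of at least $16r$. We also match the term that accounts for non-convexity, and show that (1) fails without closeness, even at rank one.
- **Dropout Control:** We determine the order of the best worst-case balance between underfitting and overfitting.

## II. Framework of Regularized Federated LoRA

### A. Adapters and Risks

An adapter is a tuple $W=(W_1,\dots,W_U)$ of $d_1\times d_2$ matrices. We use the Frobenius inner product and norm on tuples. For $1\le r\le\min\{d_1,d_2\}$ and $D\in(0,\infty]$, let

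$$
\mathcal B=\{W:\|W\|\le D\},\qquad \mathcal M=\{W\in\mathcal B:\operatorname{rank}W_u\le r\ \text{for all }u\}.
$$

The rank condition says that $W_u=B_uA_u$ for LoRA factors $B_u,A_u$. The pretrained model corresponds to $W=0$.

Device $k$ holds a dataset $\mathcal D_k$ drawn i.i.d. from its own distribution $P_k$, independently of the other devices. Put $n=\sum_k|\mathcal D_k|$ and $p_k=|\mathcal D_k|/n$, and list all samples as $z_1,\dots,z_n$. For a measurable loss $\ell$, define

$$
\hat R(W)=\frac1n\sum_{i=1}^n\ell(W,z_i),\qquad R(W)=\sum_kp_k\,\mathbb E_{z\sim P_k}\ell(W,z),\qquad \Gamma=R-\hat R .
$$

### B. Dropout as a Regularizer

Row and column dropout at rate $\gamma_k$ erases an entry of $B_uA_u$ with probability $q_k=2\gamma_k-\gamma_k^2$. The model of [2], [3] penalizes the expected squared norm of the erased entries, which is $q_k\|W\|^2$. The objective for the shared adapter is therefore

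$$
F(W)=\hat R(W)+\frac\alpha2\|W\|^2,\qquad \alpha=2\lambda\sum_kp_kq_k\ge0 . \tag{2}
$$

An *$\varepsilon$-minimizer* is a point $\hat W\in\mathcal M$ with $F(\hat W)\le\min_{\mathcal M}F+\varepsilon$.

**Remark 1.** Minimizers of (2) can jump. Take $K=U=r=1$, $d_1=d_2=2$, $D=\infty$, and $\ell(W,z)=-\eta W_{zz}$ for $z\in\{1,2\}$. The minimizer is the best rank-one approximation of $(\eta/\alpha)\operatorname{diag}(\hat p_1,\hat p_2)$, where $\hat p_z$ is the empirical frequency of $z$. It keeps only the majority entry. For every odd $n$, replacing one sample can reverse the majority and change a loss by more than $\eta^2/(2\alpha)$.

## III. Theoretical Analysis

We first state the assumptions, then the upper bound, and finally the lower bounds. Throughout, $c$ and $c'$ are positive universal constants whose values may change between occurrences.

### A. Conditions on the Loss

**Assumption 1 (Lipschitz Loss).** Each $\ell(\cdot,z)$ is $\eta$-Lipschitz on $\mathcal B$, and $\ell(0,\cdot)$ takes values in an interval of length $C$.

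**Assumption 2 (One-Sided Curvature).** There are $h\ge0$ and $\Lambda_k\in[-\lambda q_k,\,2\eta/D]$ with the following property. For every possible sample $z$ of device $k$ and every $M\in\mathcal B$, there are a tuple $g$ with $\|g\|\le\eta$ and a positive semidefinite operator $H$ with $\|H\|_F\le h$ such that, for all $W\in\mathcal B$,

$$
\ell(W,z)\ge\ell(M,z)+\langle g,W-M\rangle+\tfrac12\langle W-M,(\Lambda_kI-H)(W-M)\rangle. \tag{3}
$$

Assumption 2 concerns only the loss. It holds with $\Lambda_k=0$ in the following cases.

- For every convex Lipschitz loss, smooth or not, it holds with $h=0$.
- If a Lipschitz loss has a $\zeta$-Lipschitz gradient and depends on $W$ through an orthogonal projection of rank $m$, it holds with $h=\zeta\sqrt m$. The projection may depend on $z$ and may be the identity.
- Consider a convex 1-Lipschitz loss of the network output $\sum_ja_j\varphi(\langle w_j^0+w_j,x\rangle)$, where the $w_j$ are the rows of $W$. Suppose $\|a\|,\|x\|,|\varphi'|\le1$ and $|\varphi''|\le\zeta$. Taylor's theorem gives (3) with $H=\zeta\operatorname{diag}(|a_j|)\otimes xx^\top$, so $h=\zeta$ at every width.

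Define the regularization strength and the effective dimension by

$$
\mu=\sum_{k=1}^Kp_k\big(\Lambda_k+2\lambda(2\gamma_k-\gamma_k^2)\big),\qquad \kappa=Ur^2+\frac{h^2}{\mu^2}. \tag{4}
$$

### B. Upper Bounding the Generalization Error

**Theorem 1.** Let Assumptions 1 and 2 hold with $\mu>0$. Fix $\varepsilon\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\varepsilon$-minimizer $\hat W$ satisfies

$$
|R(\hat W)-\hat R(\hat W)|\le C\sqrt{\frac{\log(4/\delta)}{2n}}+c\,\frac{\eta^2}{\mu}\min\Big\{1,\sqrt{\frac{\kappa+\log(1/\delta)}{n}}\Big\}+c\,\eta\sqrt{\frac\varepsilon\mu}. \tag{5}
$$

*Proof.* See Appendix A. ∎

The first term is the sampling error of the pretrained model, and the last is the cost of inexact optimization. The dropout rates enter only through the average $\mu$. Thus one device with no dropout and no curvature makes (1) infinite, but leaves (5) finite. If each device keeps its own adapter, Theorem 1 applies to each device separately, with failure probability $\delta/K$.

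The key geometric fact is that a random rank-$r$ matrix whose left factor fluctuates little in every direction has a mean of nearly rank $r$. That mean can then serve as a competitor in (2). This yields a width-free cover of the minimizers, in which accuracy $\rho$ in norm comes with accuracy $\rho^2$ in training losses.

Several tools in the proof have precedents. We study the outputs of the learner on a double sample, as in [15], [16]. Reducing covariance at a small entropy cost is the theme of Eldan's decompositions [17], and the second-order condition that we use appears in deterministic annealing [18]. The use of nonnegative Bregman remainders for sharper concentration follows Carmon, Livni and Yehudayoff [19].

**Remark 2.** Assumption 2 is global, whereas [3] combines a local Hessian condition with closeness. Neither set of hypotheses implies the other. For problems that are uniformly stable, [7] gives rank-free bounds. The next theorem shows that the rank cannot be removed in general.

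### C. Lower Bounding the Generalization Error

**Theorem 2.** Fix $\eta>0$, $h\ge0$, $U$, $r$, the dataset sizes, and $\lambda,\gamma_1,\dots,\gamma_K$ with $\alpha>0$. Take $\Lambda_k=0$, so that $\mu=\alpha$.

(a) Suppose $\min\{d_1,d_2\}\ge\max\{16r,h^2/\mu^2\}$. There is a problem satisfying Assumptions 1 and 2, with $C=0$ and $D=\infty$, that has the following property. For each $0<\delta\le1/50$, with probability at least $\delta$, every exact minimizer satisfies

$$
\Gamma(\hat W)\ge c'\,\frac{\eta^2}{\mu}\min\Big\{1,\sqrt{\frac{\kappa+\log(1/\delta)}{n}}\Big\}. \tag{6}
$$

(b) Suppose $\min\{d_1,d_2\}\ge d:=\max\{16r,\lceil64n/(Ur)\rceil\}$, and put

$$
\rho=\frac{\eta}{32\mu}\sqrt{\frac rd}\asymp\frac\eta\mu\min\Big\{1,\sqrt{\frac{Ur^2}{n}}\Big\}.
$$

There is a problem with a finite sample space, a convex $\eta$-Lipschitz loss defined for all $W$, and constant $\ell(0,\cdot)$, that has the following property. For any $D\ge\rho$, with probability at least $0.9$, every exact minimizer has $\Gamma(\hat W)=\eta\rho/8$.

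*Proof.* See Appendix B. ∎

Part (a) matches the middle term of (5) in all parameters. In particular, for convex losses the worst-case gap grows linearly in the rank until it saturates.

**Remark 3.** Part (b) shows that (1) needs the closeness assumption. Take $K=U=r=1$, $\eta=\mu=1$ and $D=2\rho\asymp n^{-1/2}$. The whole range of the loss on $\mathcal B$ is at most $4\rho$, so (1) with $\delta=1/2$ would give a gap of $O(n^{-3/4})$. The actual gap is $\Theta(n^{-1/2})$ with probability at least $0.9$.

Smoothness does not help. Mollification gives smooth convex losses that converge uniformly to this one. Since $\mathcal M$ is compact and there are finitely many datasets, their minimizers approach the original set of minimizers, and the gap is eventually at least $\rho/9$ on the same event.

## IV. Optimized Dropout Control

More dropout reduces the gap but biases the adapter toward zero. The two theorems quantify this trade-off.

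**Corollary 1.** Let the losses be convex and satisfy Assumption 1 with $D=\infty$. Let $\mu=\alpha>0$ and $n\ge Ur^2$. For any measurable exact minimizer $\hat W$ and any fixed $W^*\in\mathcal M$ with $\|W^*\|\le D_0$,

$$
\mathbb ER(\hat W)-R(W^*)\le\frac\mu2D_0^2+c\,\frac{\eta^2}{\mu}\sqrt{\frac{Ur^2}{n}}. \tag{7}
$$

Choosing $2\lambda\sum_kp_k(2\gamma_k-\gamma_k^2)=(\eta/D_0)(Ur^2/n)^{1/4}$ gives excess risk $O(\eta D_0(Ur^2/n)^{1/4})$. At the widths of Theorem 2(b), no fixed choice of $\mu>0$ has a smaller worst-case order.

*Proof.* See Appendix C. ∎

**Remark 4.** The new bound also fits the resource allocation problem of [3]. The function $\mu^{-1}\sqrt{Ur^2+h^2/\mu^2+\log(1/\delta)}$ is convex and decreasing in $\mu$, and $\mu$ is concave in $(\gamma_1,\dots,\gamma_K)$. Using it as the gap term therefore keeps the subproblem with a fixed subcarrier assignment convex.

## V. Conclusion

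We determined the worst-case generalization gap of dropout-regularized federated LoRA up to universal constants, without assuming stability. The effective dimension is $Ur^2+h^2/\mu^2$. Like (1), our results concern minimizers of the penalized model of dropout. They apply to a training algorithm only through its global optimization error $\varepsilon$. The constants are not optimized, and for deep transformers $h$ may grow with the width. Bounding $h$ for such models and treating local minimizers remain open.

## Appendix A: Proof of Theorem 1

### A. Normalization

Measure adapters in units of $\eta/\mu$ and losses in units of $\eta^2/\mu$. Then $\eta=\mu=1$ and $\kappa=Ur^2+h^2\ge1$. Since $\Lambda_k\ge-\lambda q_k$, we have $|\Lambda_k|\le\Lambda_k+2\lambda q_k$. Hence $\sum_kp_k|\Lambda_k|\le1$.

If $W\in\mathcal B$ and $F(W)\le F(0)+\varepsilon$, then $\frac\alpha2\|W\|^2\le\|W\|+\varepsilon$. Also $\frac12\Lambda_k\|W\|^2\le\|W\|$, because $\Lambda_k\le2/D$. Averaging over $k$ and adding gives $\frac12\|W\|^2\le2\|W\|+\varepsilon$. Thus the $\varepsilon$-minimizers form a nonempty compact set on which

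$$
\|W\|\le2+\sqrt{4+2\varepsilon}.
$$

By the measurable maximum theorem, we may let $\hat W$ be a measurable $\varepsilon$-minimizer with the largest $|\Gamma|$. It suffices to treat this choice.

Hoeffding's inequality bounds $|\Gamma(0)|$ by the first term of (5) with probability $1-\delta/2$. Put

$$
x=\log(1/\delta),\qquad\rho_*^2=\frac{\kappa+x}{n}+\varepsilon .
$$

If $\rho_*\ge1$, then (5) follows from $|\Gamma(\hat W)-\Gamma(0)|\le2\|\hat W\|$. Assume from now on that $\rho_*<1$, so that $\|\hat W\|\le5$. It remains to prove

$$
\Pr\big(|\Gamma(\hat W)-\Gamma(0)|>c\rho_*\big)\le\delta/2. \tag{8}
$$

### B. Means of Low-Rank Matrices

For each $W\in\mathcal M$, fix factorizations $W_u=B_uA_u$ in which $A_u\in\mathbb R^{r\times d_2}$ has orthonormal rows. Put $\Phi(W)=(W,B_1,\dots,B_U)$, so that $\|\Phi(W)\|^2=2\|W\|^2$. For a random vector $X$, write $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$.

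**Lemma 1.** Let $W$ be a finitely supported random element of $\mathcal M$ with mean $M$, and suppose $\operatorname{Cov}\Phi(W)\preceq s^2I$. Then some $M'\in\mathcal M$ satisfies $\|M'\|\le\|M\|$ and $\|M-M'\|\le\sqrt U\,rs$. Moreover,

$$
\operatorname{Var}\Phi(W)\le2\operatorname{Var}W+2Ur^2s^2 .
$$

*Proof.* Fix a layer and omit its index. Write $W=\sum_{j=1}^rb_ja_j^\top$, where $b_j$ are the columns of $B$ and $a_j^\top$ are the rows of $A$. Then

$$
M-\sum_{j=1}^r(\mathbb Eb_j)(\mathbb Ea_j)^\top=\sum_{j=1}^r\mathbb E\big[(b_j-\mathbb Eb_j)a_j^\top\big].
$$

For any scalar random variable $y$, testing against unit vectors and using Cauchy–Schwarz gives $\|\mathbb E[(b_j-\mathbb Eb_j)y]\|^2\le s^2\mathbb Ey^2$. Apply this to each coordinate of the unit vector $a_j$ and sum. Each term on the right of the display then has Frobenius norm at most $s$. So $M$ is within $rs$ of a matrix of rank at most $r$.

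Let $Q$ project onto $r$ leading left singular vectors of $M$, and set $M'=QM$. Then $\|M'\|\le\|M\|$, and the Eckart–Young theorem gives $\|M-M'\|\le rs$. Because $A$ has orthonormal rows,

$$
\mathbb E\|(I-Q)B\|^2=\mathbb E\|(I-Q)W\|^2\le r^2s^2+\operatorname{Var}W .
$$

The map $B\mapsto QB$ is an orthogonal projection onto a fixed space of dimension $r^2$, so $\operatorname{Var}(QB)\le r^2s^2$. Hence $\operatorname{Var}B\le\operatorname{Var}W+2r^2s^2$. Summing over the layers proves the lemma. ∎

### C. Covering the Minimizers

For each $i$, draw two independent samples $z_i^+,z_i^-$ from the distribution of the corresponding device $k(i)$. Fix these $2n$ samples and put $f_i^\pm=\ell(\cdot,z_i^\pm)$.

A sign vector $\sigma\in\Omega=\{+,-\}^n$ selects the dataset $S_\sigma=(z_i^{\sigma_i})_i$. Denote its objective by $F_\sigma$ and its output by $W_\sigma$, and put $\Phi_\sigma=\Phi(W_\sigma)$. Define

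$$
\Delta_\sigma(W,M)=\frac1n\sum_i|f_i^{\sigma_i}(W)-f_i^{\sigma_i}(M)|,\qquad e_\sigma(M)=\|W_\sigma-M\|^2+\Delta_\sigma(W_\sigma,M).
$$

Note that $\Delta_\sigma$ satisfies the triangle inequality.

**Lemma 2.** Let $\sqrt\varepsilon\le\rho\le1$ and $s=\rho^2/\sqrt\kappa$. Let $\nu$ be any law on $\Omega$ with $\operatorname{Cov}_\nu\Phi_\sigma\preceq s^2I$, and put $M=\mathbb E_\nu W_\sigma$. Then

$$
\mathbb E_\nu e_\sigma(M)\le34\rho^2,\qquad\operatorname{Var}_\nu\Phi_\sigma\le38\rho^2 .
$$

*Proof.* Put $\xi=W_\sigma-M$, $\Sigma=\operatorname{Cov}_\nu W_\sigma$ and $V=\operatorname{tr}\Sigma\le25$. Since $\Sigma\preceq s^2I$, we have $\|\Sigma\|_F\le s\sqrt V\le5s$.

Take $g_i^\pm,H_i^\pm$ from Assumption 2 at the point $M\in\mathcal B$. Then

$$
f_i^{\sigma_i}(W_\sigma)-f_i^{\sigma_i}(M)=\beta_i+\tfrac12\Lambda_{k(i)}\|\xi\|^2+\tau_i, \tag{9}
$$

where $\beta_i\ge0$ and $\tau_i=\langle g_i^{\sigma_i},\xi\rangle-\frac12\langle\xi,H_i^{\sigma_i}\xi\rangle$. The sign $\sigma_i$ and the vector $\xi$ may be dependent. However, $g_i^\pm$ and $H_i^\pm$ are fixed, so summing over both signs gives

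$$
\mathbb E_\nu|\tau_i|\le\sum_\pm\Big(\mathbb E_\nu|\langle g_i^\pm,\xi\rangle|+\tfrac12\operatorname{tr}(H_i^\pm\Sigma)\Big)\le2s+5hs\le7\rho^2 .
$$

Let $M'$ be given by Lemma 1. It is feasible, lies within $\rho^2$ of $M$, and has no larger penalty than $M$. Therefore

$$
F_\sigma(W_\sigma)\le F_\sigma(M')+\varepsilon\le F_\sigma(M)+2\rho^2 .
$$

Take expectations and insert (9). Since $\mathbb E_\nu\|W_\sigma\|^2-\|M\|^2=V$ and $\alpha+\sum_kp_k\Lambda_k=1$, we obtain

$$
\frac1n\sum_i\mathbb E_\nu\beta_i+\frac V2\le9\rho^2 .
$$

Thus $V\le18\rho^2$. Taking absolute values in (9) and using $\sum_kp_k|\Lambda_k|\le1$ gives $\mathbb E_\nu\Delta_\sigma(W_\sigma,M)\le9\rho^2+7\rho^2$. This proves the first claim. For the second, Lemma 1 gives $\operatorname{Var}_\nu\Phi_\sigma\le36\rho^2+2\rho^4$. ∎

**Lemma 3.** Let $\rho_j=2^{-j}$, and let $j\ge0$ satisfy $\rho_j^2\ge\varepsilon$. For every law $\pi$ on $\Omega$, there is $M\in\mathcal B$ with

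$$
\pi\big(e_\sigma(M)\le68\rho_j^2\big)\ge\exp(-96\kappa4^j).
$$

*Proof.* For $0\le l\le j$, put $t_l=\kappa16^l$ and

$$
Z_l(y)=\mathbb E_\pi\exp\big(-t_l\|\Phi_\sigma-y\|^2/2\big).
$$

This function is smooth and positive and vanishes at infinity, so it has a maximizer $y_l$. Let $\nu_l$ have density $\exp(-t_l\|\Phi_\sigma-y_l\|^2/2)/Z_l(y_l)$ with respect to $\pi$. At $y_l$,

$$
\nabla\log Z_l=t_l(\mathbb E_{\nu_l}\Phi_\sigma-y_l)=0,\qquad\nabla^2\log Z_l=t_l^2\operatorname{Cov}_{\nu_l}\Phi_\sigma-t_lI\preceq0 .
$$

So under $\nu_l$, the vector $\Phi_\sigma$ has mean $y_l$ and covariance at most $(\rho_l^4/\kappa)I$. Lemma 2 therefore applies with $\rho=\rho_l$. For $l<j$, Jensen's inequality gives

$$
\frac{Z_{l+1}(y_{l+1})}{Z_l(y_l)}\ge\frac{Z_{l+1}(y_l)}{Z_l(y_l)}=\mathbb E_{\nu_l}e^{-15t_l\|\Phi_\sigma-y_l\|^2/2}\ge e^{-285\kappa4^l}.
$$

Also $Z_0(y_0)\ge Z_0(0)\ge e^{-25\kappa}$. Multiplying these inequalities yields $Z_j(y_j)\ge e^{-95\kappa4^j}$.

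Take $M=\mathbb E_{\nu_j}W_\sigma$. By Lemma 2 and Markov's inequality, the event in the statement has $\nu_j$-probability at least $1/2$. Since $\pi\ge Z_j(y_j)\nu_j$ pointwise, the lemma follows. ∎

### D. Chaining

Now let $\sigma$ be uniform on $\Omega$. Let $J\ge0$ be the largest integer with $\rho_J\ge\rho_*$, and put $x_j=\kappa4^j+x\ge1$.

*Step 1: Nets.* Fix $0\le j\le J$. Say that $M$ covers $\sigma$ if $e_\sigma(M)\le68\rho_j^2$. Apply Lemma 3 repeatedly to the uniform law on the sign vectors not yet covered. Each application covers a fraction at least $e^{-96x_j}$ of them. After at most $\lceil4x_je^{96x_j}\rceil$ applications, we have a set $\mathcal N_j$ with $|\mathcal N_j|\le e^{98x_j}$ that covers $\sigma$ with probability at least $1-e^{-4x_j}$. Set $\mathcal N_{-1}=\{0\}$ and $\rho_{-1}=2$, and note that $e_\sigma(0)\le30\le68\rho_{-1}^2$.

*Step 2: One link.* Define

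$$
G_\sigma(W)=\frac1n\sum_i\big[f_i^{-\sigma_i}(W)-f_i^{-\sigma_i}(0)-f_i^{\sigma_i}(W)+f_i^{\sigma_i}(0)\big].
$$

Fix $M,M'\in\mathcal B$ and $v>0$, and put $b=\|M-M'\|$. We claim that, with probability at least $1-3e^{-v}$,

$$
|G_\sigma(M)-G_\sigma(M')|\le4\sqrt{\frac{b\,\Delta_\sigma(M,M')\,v}{n}}+\frac{4bv}{n}. \tag{10}
$$

Let $\phi_i^\pm=f_i^\pm(M)-f_i^\pm(M')$ and $m=\frac1{2n}\sum_i(|\phi_i^+|+|\phi_i^-|)$. Since $|\phi_i^\pm|\le b$, we have $\sum_i(|\phi_i^+|+|\phi_i^-|)^2\le4bnm$. Both $G_\sigma(M)-G_\sigma(M')$ and $m-\Delta_\sigma(M,M')$ are Rademacher sums. By Hoeffding's inequality, with probability at least $1-3e^{-v}$,

$$
|G_\sigma(M)-G_\sigma(M')|\le\sqrt{\frac{8bmv}{n}},\qquad m-\Delta_\sigma(M,M')\le\sqrt{\frac{2bmv}{n}}\le\frac m2+\frac{bv}{n}.
$$

The second inequality gives $m\le2\Delta_\sigma(M,M')+2bv/n$. Substituting this into the first proves (10).

*Step 3: Summation.* Apply (10) with $v=200x_j$ to each of the at most $e^{196x_j}$ pairs in $\mathcal N_j\times\mathcal N_{j-1}$. Including the covering failures, the total failure probability is at most $\sum_{j\ge0}4e^{-4x_j}\le\delta/4$.

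Outside this event, choose $M_j\in\mathcal N_j$ covering $\sigma$ for each $-1\le j\le J$. The triangle inequality gives

$$
\|M_j-M_{j-1}\|\le25\rho_j,\qquad\Delta_\sigma(M_j,M_{j-1})\le340\rho_j^2 .
$$

Moreover, $x_j/n\le\rho_*^2/\rho_j^2$, the function $G_\sigma$ is 2-Lipschitz, and $G_\sigma(0)=0$. Telescoping and using $\rho_*\le\rho_J<2\rho_*$, we get

$$
|G_\sigma(W_\sigma)|\le2\sqrt{68}\,\rho_J+c\sum_{j=0}^J\Big(\rho_*\sqrt{\rho_j}+\frac{\rho_*^2}{\rho_j}\Big)\le c_1\rho_*
$$

for a universal constant $c_1$, because both sums are geometric.

*Step 4: Removing the second sample.* Step 3 holds for every choice of the $2n$ samples, so $\Pr(|G_\sigma(W_\sigma)|>c_1\rho_*)\le\delta/4$ unconditionally. The datasets $S_\sigma$ and $S_{-\sigma}$ are independent copies of the training data. Given $S_\sigma$, the variable $G_\sigma(W_\sigma)$ has mean $\Gamma(\hat W)-\Gamma(0)$ and variance at most $25/n$. By Chebyshev's inequality, it lies within $8/\sqrt n\le8\rho_*$ of this mean with conditional probability at least $1/2$. This proves (8) with $c=c_1+8$, and hence Theorem 1. ∎

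## Appendix B: Proof of Theorem 2

Rescale so that $\eta=\mu=\alpha=1$, and give all devices the same distribution.

### A. Auxiliary Lemmas

**Lemma 4.** If $d\ge16r$, there are $L\ge e^{Urd/32}$ tuples $\Pi^1,\dots,\Pi^L$, each consisting of $U$ orthogonal projectors of rank $r$ on $\mathbb R^d$, such that $\langle\Pi^j,\Pi^l\rangle\le Ur/2$ for $j\ne l$.

*Proof.* Let $X=OS$ be the polar decomposition of a standard Gaussian $d\times r$ matrix. By rotation invariance, $O$ and $S$ are independent and $\mathbb ES=aI$ for a scalar $a$. Gordon's bound $\mathbb E\,s_{\min}(X)\ge\sqrt d-\sqrt r$ [20, Thm. 5.32] gives $a^2\ge d/2$. Since $\mathbb E[X\mid O]=aO$, Jensen's inequality shows that, for any fixed rank-$r$ projector $Q$,

$$
\mathbb Ee^{d\langle Q,OO^\top\rangle/8}\le\mathbb Ee^{\|QX\|^2/4}=2^{r^2/2}\le e^{rd/32}.
$$

By Markov's inequality, a tuple of $U$ independent copies of $OO^\top$ has inner product above $Ur/2$ with a fixed tuple with probability at most $e^{-Urd/32}$.

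Take a maximal family with the required property, which is finite by compactness. Every tuple has inner product above $Ur/2$ with some member of it. A union bound gives $Le^{-Urd/32}\ge1$. ∎

**Lemma 5.** Let $Y_1,\dots,Y_L$ be independent, each the average of $n$ independent uniform signs. For $0<\delta\le1/50$, with probability at least $\delta$,

$$
\max_jY_j\ge\tfrac1{10}\min\big\{1,\sqrt{\log(L/\delta)/n}\big\}.
$$

*Proof.* Put $m=\min\{n,\lfloor\frac13\log(L/(2\delta))\rfloor\}$. Then $m\ge1$ and $m\ge\min\{n,\frac1{12}\log(L/\delta)\}$. Split the $n$ signs into $m$ blocks, each of size at least $n/(2m)$.

A sum of $q$ signs has second moment $q$ and fourth moment at most $3q^2$. By symmetry and the Paley–Zygmund inequality, it is at least $\sqrt q/2$ with probability at least $3/32>e^{-3}$. Hence $\Pr(Y_j\ge\sqrt{m/(8n)})\ge e^{-3m}\ge2\delta/L$. Some $j$ reaches this level with probability at least $1-e^{-2\delta}\ge\delta$. ∎

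### B. A Convex Construction

Fix $d\ge16r$, and embed $d\times d$ matrices in the top-left corner of each layer. With the tuples of Lemma 4, put

$$
\rho=\frac1{32}\sqrt{\frac rd},\qquad E_j=\frac{\Pi^j}{\sqrt{Ur}},\qquad W^j=\rho E_j,\qquad T=\frac{\rho}{\sqrt{Ur}}(I_d,\dots,I_d).
$$

Let $\mathcal C$ be the convex hull of the $W^j$. The $E_j$ are unit vectors with pairwise inner products at most $1/2$. Also $\|T\|=1/32$, and $\langle T,\cdot\rangle=\rho^2$ on $\mathcal C$.

For $W\in\mathcal M$, the nuclear norm of $W_u$ is at most $\sqrt r\|W_u\|$. Consequently,

$$
\langle T,W\rangle\le\rho\|W\|,\qquad \psi(W):=\tfrac12\|W\|^2-\langle T,W\rangle+\tfrac12\rho^2\ge\tfrac12(\|W\|-\rho)^2, \tag{11}
$$

and $\psi(W^j)=0$ for every $j$. Let $z$ be uniform on $\{0,1\}^L$, and define

$$
\ell(W,z)=-\langle T,W\rangle+b\operatorname{dist}(W,\mathcal C)+a\max_jz_j\big(\langle E_j,W\rangle-\rho/2\big)_+ . \tag{12}
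$$

The last term is adapted from Feldman's construction [14]. The first two terms, together with the rank constraint, will force every regularized minimizer onto the packing.

For $a,b\ge0$ with $a+b\le31/32$, the loss is convex and 1-Lipschitz, and $\ell(0,z)$ is constant. Let $\bar z_j$ be the sample mean of coordinate $j$, and put $Y_j=1-2\bar z_j$. Since $\ell(W^j,z)=-\rho^2+a\rho z_j/2$, we have

$$
\Gamma(W^j)=a\rho Y_j/4. \tag{13}
$$

### C. Proof of Part (a)

*Case 1: $h^2\le4Ur^2$.* Use (12) with $d=16r$, $a=1/100$ and $b=1/2$. Then $\rho=1/128$ and $\|T\|=4\rho$.

Let $W\in\mathcal M$, let $W'=\sum_lw_lW^l$ be its nearest point in $\mathcal C$, and put $t=\|W-W'\|$. Let $w_j$ be the largest weight. Then

$$
\|W'\|^2\le\frac{\rho^2}{2}\Big(1+\sum_lw_l^2\Big)\le\frac{\rho^2}{2}(1+w_j),
$$

so $\|W'\|\le\rho-\rho(1-w_j)/4$. By (11),

$$
\rho^2=\langle T,W'\rangle\le\rho\|W\|+4\rho t\le\rho\|W'\|+5\rho t .
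$$

Hence $\rho(1-w_j)\le20t$, and $\|W-W^j\|\le t+2\rho(1-w_j)\le41t$. It follows that

$$
F(W)-F(W^j)\ge\psi(W)+(b-41a)t\ge0.09\,t .
$$

Every minimizer therefore has $t=0$ and equals some $W^j$. Among these points, minimizing $F$ means maximizing $Y_j$. Since $\log L\ge Ur^2/2\ge\kappa/10$, Lemma 5 and (13) give (6).

*Case 2: $h^2>4Ur^2$.* Put $m=\lfloor h^2/4\rfloor$, so that $\kappa/10\le m\le d_2$. Let $v\in\mathbb R^m$ consist of the first $m$ entries of the first row of $W_1$. By a volume argument, the ball of radius $1/4$ in $\mathbb R^m$ contains $L\ge2^m$ points $v_j$ at mutual distance at least $1/8$. Define

$$
\omega(v)=\tfrac12\|v\|^2-\tfrac12\big(\|v\|-\tfrac12\big)_+^2,\qquad\chi(v)=2^{-11}\big(1-256\|v\|^2\big)_+^2 .
$$

For $z$ uniform on $\{-1,1\}^L$, let

$$
\ell(W,z)=-\omega(v)-\sum_jz_j\chi(v-v_j).
$$

To make $\ell(0,z)=0$, we replace $v_j$ by $v_j+v_0$ for a fixed vector $v_0$ of norm $5/16$, and replace the threshold $1/2$ in $\omega$ by $3/4$. All centers then satisfy $1/16\le\|v_j\|<3/4$.

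The gradients of $\omega$ and $\chi$ are 1-Lipschitz, with norms at most $3/4$ and $1/32$, respectively. The supports of the translates of $\chi$ have disjoint interiors. Thus $\ell$ is 1-Lipschitz, has a 2-Lipschitz gradient, and depends on only $m$ coordinates. Assumption 2 holds because $2\sqrt m\le h$.

With $Y_j=\bar z_j$, the objective is

$$
F(W)=\tfrac12\|W\|^2-\omega(v)-\sum_jY_j\chi(v-v_j).
$$

The quantity $\frac12\|W\|^2-\omega(v)$ is nonnegative. It vanishes at the rank-one adapter with $v=v_j$ and all other entries zero. If $\max_jY_j>0$, every minimizer therefore has $v=v_j$ for a maximizing $j$, and its gap is $2^{-11}\max_jY_j$. Lemma 5 gives (6). ∎

### D. Proof of Part (b)

Use (12) with the stated $d$, $a=1/2$ and $b=1/32$. Then $L\ge e^{2n}$. Some $j$ has $\bar z_j=0$ with probability at least $1-\exp(-L2^{-n})\ge0.9$.

On $\mathcal M$, the function $F+\rho^2/2$ is the sum of three nonnegative terms: $\psi$, the distance term, and the sample average of the last term of (12). On the event above, all three vanish at $W^j$, so they vanish at every minimizer $\hat W$. By (11), $\|\hat W\|=\rho$. Since $\hat W\in\mathcal C$, strict convexity of the Euclidean ball forces $\hat W=W^l$ for some $l$. The third term then forces $\bar z_l=0$, and (13) gives $\Gamma(\hat W)=\rho/8$. ∎

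## Appendix C: Proof of Corollary 1

Subtracting $\ell(0,z)$ from the loss changes neither the minimizers nor the excess risk, so assume $C=0$. The inequality $F(\hat W)\le F(W^*)$ gives

$$
R(\hat W)-R(W^*)\le\Gamma(\hat W)-\Gamma(W^*)+\frac\mu2D_0^2 .
$$

We have $\mathbb E\Gamma(W^*)=0$. Integrating the tail bound (5) gives $\mathbb E|\Gamma(\hat W)|\le c(\eta^2/\mu)\sqrt{Ur^2/n}$, which proves (7).

For the lower bound, first take the problem of Appendix B-D in normalized units, with $W^*=0$. There $\rho\le1/128$ and $R(0)\le\rho/32$. With probability at least $0.9$,

$$
R(\hat W)-R(0)\ge-\rho^2+\frac\rho8-\frac\rho{32}\ge\frac\rho{16}.
$$

Since $b=\|T\|$, every $W$ has $R(W)\ge-\rho^2$, and hence $R(W)-R(0)\ge-\rho/16$. The expected excess risk is thus at least $\rho/20$. In the original units, this is at least $c'(\eta^2/\mu)\sqrt{Ur^2/n}$.

Next take $\ell(W,z)=-\theta\langle E,W\rangle$, where $E\in\mathcal M$ has unit norm and $\theta=\min\{\eta,\mu D_0/2\}$. The minimizer is $\theta E/\mu$. Its excess risk over $W^*=D_0E$ is $\theta(D_0-\theta/\mu)\ge\theta D_0/2$.

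If $\mu\le(\eta/D_0)(Ur^2/n)^{1/4}$, the first problem has excess risk at least $c'\eta D_0(Ur^2/n)^{1/4}$. Otherwise the second does. ∎
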